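\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times,xspace}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\val}{val}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\pssg}{\texttt{PSRL-ZSG}\xspace}

\title{An Elementary Regret Analysis of Posterior Sampling\\
for Zero-sum Stochastic Games with an Arbitrary Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
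In this paper, we give a short proof of the Bayesian regret bound of
\citet{jjn} for \pssg, a posterior sampling algorithm for average-reward
zero-sum stochastic games. The proof needs no confidence sets and quotes no
concentration inequality. It compares the sampled transition kernel with the
true one directly, through the multinomial theorem. Against every
history-dependent opponent, we obtain regret at most $11HS\sqrt{AT\log(2AT)}$
after $T$ steps in a game with $S$ states, $A$ joint actions and bias span at
most $H$. The algorithm and the assumptions are unchanged, and this bound
implies the original one for all values of the parameters.
\end{abstract}

\section{INTRODUCTION}

An agent in a competitive environment often has to learn the dynamics while
facing an opponent it cannot control. A standard model for this problem is the
infinite-horizon zero-sum stochastic game (SG) with an unknown transition
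kernel. \citet{jjn} showed that a simple strategy succeeds in this model: from
time to time, draw a game from the posterior and play its maximin policy. Their
algorithm, \pssg, has Bayesian regret $\otil(HS\sqrt{AT})$.

The heaviest part of their proof shows that the sampled kernel is close to the
true one. It builds confidence sets around an empirical kernel, imports a
deviation bound for these sets, and treats separately the episodes in which they
fail. We replace all of this by one observation. If the transitions observed
from a state-action pair are summarized by their counts, there are at most $T^S$
possible summaries. The reciprocal of the multinomial probability of the
observed summary therefore has mean at most $T^S$, whether it is computed under
the true kernel or under the sampled one. By the multinomial theorem, two
distant distributions cannot both make the same summary that likely.

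\subsection*{Related Literature}

SGs go back to \citet{shapley}. For the average-reward criterion and an
arbitrary opponent, \citet{wei} gave an optimistic algorithm whose regret is of
order $T^{2/3}$ when the diameter is finite.

\paragraph{Posterior Sampling.}
\citet{osband} and \citet{russo} bound Bayesian regret by exchanging the sampled
model with the true one given the history. \citet{ouyang} carried this method to
average-reward Markov decision processes (MDPs) and introduced the episode
schedule of \pssg, which includes the doubling rule of \citet{jaksch}. These
analyses use confidence sets. So do the recent finite-horizon results of
\citet{yueh} for games and of \citet{goo}, who obtain the minimax rate for MDPs.

\paragraph{Likelihood Methods.}
Controlling the distance between two models through their likelihoods is a
classical idea. In episodic problems it is used by \citet{agarwal} and
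\citet{qiu} for optimistically weighted posteriors, and by \citet{tang} through
likelihood-based confidence sets. Our Lemma~\ref{lem:close} is a finite version
of this idea. Its ingredients are the counting argument of the method of types
\citep{csiszar} and Le Cam's inequality between total variation and Hellinger
affinity \citep[Section~2.4]{tsybakov}. We derive both where they are needed.

\paragraph{Comparison with \citet{jjn}.}
Theirs is the only earlier proof of the theorem that we know. We keep its
two-term regret decomposition and its use of the minimax Bellman equation. From
\citet{ouyang} we keep the ideas of comparing the length of an episode with its
planned length, and of using the growth of the lengths between doublings. The
differences are as follows.
\begin{itemize}
\item The empirical kernel, the confidence sets and their failure events
disappear. So do the two results on which they rest: the $\ell_1$ deviation
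inequality of \citet{weissman} and Lemma~17 of \citet{jaksch}.
Lemma~\ref{lem:close}, proved from first principles, takes their place.
\item Their proof has two counting arguments, one for visits and one, by way of
macro episodes, for episodes. Here both follow from the same one-line fact about
sorted lists.
\item The regret bound becomes a single term, with a smaller constant.
\end{itemize}
The only result we take from the literature is the solvability of the Bellman
equation, which is already needed to define the algorithm and the parameter $H$.

\section{PRELIMINARIES}

The setting is that of \citet{jjn}. The game has a finite state space $\calS$ of
size $S$, a finite joint action space $\calA=\calA^1\times\calA^2$ of size $A$,
a known reward function $r:\calS\times\calA\to[-1,0]$ and a fixed initial state
$s_1$. We write $z=(s,a)$ for a state-action pair. At time $t$, the agent and
the opponent see the history $h_t=(s_1,a_1,\dots,a_{t-1},s_t)$ and
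simultaneously choose $a_t^1$ and $a_t^2$, using independent randomization. Put
$a_t=(a_t^1,a_t^2)$ and $z_t=(s_t,a_t)$. The agent earns $r(z_t)$, and under the
kernel $\theta$ the next state has law $\theta(\cdot|z_t)$. The classes of
history-dependent and of stationary randomized policies are $\Pi^{\text{HR}}$
and $\Pi^{\text{SR}}$. Logarithms are natural unless a base is shown.

\begin{assumption}[Finite Diameter]\label{ass}
For some $D<\infty$,
\[
\max_{s,s'}\ \max_{\pi^2\in\Pi^{\text{SR}}}\ \min_{\pi^1\in\Pi^{\text{SR}}}
T^{\pi^1,\pi^2}_{s\to s'}\le D,
\]
where $T^{\pi^1,\pi^2}_{s\to s'}$ is the mean hitting time of $s'$ from $s$ when
the players use $\pi^1$ and $\pi^2$.
\end{assumption}

Let $\val$ denote the value of a matrix game. If $\theta$ satisfies
Assumption~\ref{ass}, its maximin average reward $J(\theta)$ does not depend on
the initial state, and there is a bias function $v(\cdot,\theta)$ such that
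\begin{equation}\label{eq:bellman}
J(\theta)+v(s,\theta)
=\val\Big\{r(s,\cdot,\cdot)+\sum_{s'}\theta(s'|s,\cdot,\cdot)\,v(s',\theta)\Big\}
\qquad\text{for all } s\in\calS
\end{equation}
\citep{federgruen,wei}. Let $\pi_\theta(\cdot|s)$ be a maximin strategy of the
agent in this matrix game. As usual, $v$ and $\pi_\theta$ are chosen measurably
in $\theta$.

Let $\Omega_*$ consist of the kernels that satisfy Assumption~\ref{ass} and
whose bias has span at most $H$. For these kernels we shift $v$ so that
$0\le v\le H$. Then \eqref{eq:bellman} places $J(\theta)$ within $H$ of
$\val\{r(s_1,\cdot,\cdot)\}$, a number that does not depend on $\theta$. Hence
\begin{equation}\label{eq:gain}
|J(\theta)-J(\theta')|\le 2H\qquad\text{for all }\theta,\theta'\in\Omega_*.
\end{equation}

The true kernel $\theta_*$ is drawn once from a known prior $\mu_1$, which may
be any distribution supported in $\Omega_*$. The Bayesian regret of the agent is
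\[
R_T:=\sup_{\pi^2\in\Pi^{\text{HR}}}R_T(\pi^2),\qquad
R_T(\pi^2):=\E\Big[\sum_{t=1}^T\big(J(\theta_*)-r(z_t)\big)\Big],
\]
where $a_t^2\sim\pi^2_t(\cdot|h_t)$ and the expectation covers $\theta_*$, the
transitions and both players' randomization.

\section{POSTERIOR SAMPLING FOR STOCHASTIC GAMES}

Algorithm~\ref{alg} restates \pssg. Episode $k$ starts at time $t_k$ and lasts
$T_k$ steps, and $N_t(z):=|\{\tau<t:z_\tau=z\}|$ counts the earlier visits to
$z$. An episode runs for its \emph{planned length} $T_{k-1}+1$, unless it is cut
short because some visit count has more than doubled. Every episode lasts at
least one step.

\begin{algorithm}[ht]
\caption{\pssg \citep{jjn}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} prior $\mu_1$. Set $t\gets1$ and $T_0\gets1$.
\FOR{$k=1,2,\dots$}
  \STATE Set $t_k\gets t$ and draw $\theta_k\sim\mu_{t_k}$.
  \WHILE{$t\le t_k+T_{k-1}$ and $N_t(z)\le 2N_{t_k}(z)$ for all $z$}
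    \STATE Play $a_t^1\sim\pi_{\theta_k}(\cdot|s_t)$, then observe $a_t^2$ and $s_{t+1}$.
    \STATE Set $\mu_{t+1}(d\theta)\propto\theta(s_{t+1}|z_t)\,\mu_t(d\theta)$ and $t\gets t+1$.
  \ENDWHILE
  \STATE Set $T_k\gets t-t_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
For every prior supported in $\Omega_*$ and every $T\ge1$, Algorithm~\ref{alg}
satisfies
\begin{equation}\label{eq:main}
R_T\le 11\,HS\sqrt{AT\log(2AT)}.
\end{equation}
In particular, it satisfies the bound in Theorem~3.1 of \citet{jjn},
\begin{equation}\label{eq:old}
R_T\le (H+1)\sqrt{2SAT\log T}+H+H\big(SA+2\sqrt{SAT}\big)\sqrt{224S\log(2AT)}.
\end{equation}
\end{theorem}

The second statement follows from the first, since the right side of
\eqref{eq:old} is at least $2\sqrt{224}\,HS\sqrt{AT\log(2AT)}$ and
$2\sqrt{224}>29$.

\section{ANALYSIS}

In this section, we prove \eqref{eq:main}. Fix the opponent's policy
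$\pi^2\in\Pi^{\text{HR}}$. The argument uses two simple facts, each of them
twice.

The first is the posterior sampling identity \citep{osband,ouyang}:
\begin{equation}\label{eq:swap}
(h_{t_k},\theta_k)\ \text{ and }\ (h_{t_k},\theta_*)\ \text{ have the same law.}
\end{equation}
Indeed, given $\theta_*=\theta$, the probability of $h_t$ is
$\prod_{\tau<t}\theta(s_{\tau+1}|z_\tau)$ times a factor that comes from the
players' randomization and does not involve $\theta$. So $\mu_t$ is the law of
$\theta_*$ given $h_t$. The event $\{t_k=t\}$ is determined by $h_t$, and on
this event $\theta_k$ is drawn from $\mu_t$ too.

The second concerns a list of positive integers in which no value occurs more
than $m$ times:
\begin{equation}\label{eq:sort}
\text{the $j$th smallest entry of the list is at least } j/m.
\end{equation}
Indeed, if that entry is $x$, then at least $j$ entries lie in $\{1,\dots,x\}$,
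so $j\le mx$.

\subsection{Proof of Theorem \ref{thm}}

Let $K\le T$ be the number of episodes that start by time $T$. We truncate the
last of them at $T$, so that $T_K=T+1-t_K\ge1$, and write $k(t)$ for the episode
that contains $t$. Then
\begin{equation}\label{eq:split}
R_T(\pi^2)=\E\Big[\sum_{k=1}^{K}T_k\big(J(\theta_*)-J(\theta_k)\big)\Big]
+\E\Big[\sum_{t=1}^{T}\big(J(\theta_{k(t)})-r(z_t)\big)\Big].
\end{equation}
Lemma~\ref{lem:first} handles the first term. Lemma~\ref{lem:close} compares
$\theta_k$ with $\theta_*$, and Lemma~\ref{lem:second} applies this comparison
to the second term. Lemma~\ref{lem:episodes} bounds $K$.

\begin{lemma}\label{lem:first}
The first term of \eqref{eq:split} is at most $2H\,\E[K]$.
\end{lemma}

\begin{proof}
The quantity $\one(t_k\le T)(T_{k-1}+1)$ is a function of $h_{t_k}$. So by
\eqref{eq:swap}, the sum $\sum_{k\le K}(T_{k-1}+1)(J(\theta_k)-J(\theta_*))$ has
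mean zero. Adding it turns the first term into
\[
\E\Big[\sum_{k=1}^K(T_{k-1}+1-T_k)\big(J(\theta_k)-J(\theta_*)\big)\Big].
\]
The weights $T_{k-1}+1-T_k$ are nonnegative and add up to $K+1-T_K\le K$. Now
apply \eqref{eq:gain}.
\end{proof}

Let $d_k(z):=\frac12\sum_{s}|\theta_k(s|z)-\theta_*(s|z)|\in[0,1]$ be the total
variation distance between the sampled and the true transitions from $z$.

\begin{lemma}\label{lem:close}
For every $k$ and $z$,
\[
\E\Big[\one(t_k\le T)\exp\big(\tfrac12N_{t_k}(z)\,d_k(z)^2\big)\Big]\le T^S.
\]
\end{lemma}

\begin{proof}
Put $p=\theta_*(\cdot|z)$ and $q=\theta_k(\cdot|z)$. For a vector $c$ of
nonnegative integers with sum $n$ and a nonnegative vector $x$, both indexed by
$\calS$, let
\[
M_c(x):=n!\prod_s\frac{x(s)^{c(s)}}{c(s)!}\ \le\ \Big(\sum_s x(s)\Big)^n,
\]
where $0^0=1$ and the inequality follows from the multinomial theorem. Let
$C(s)$ count the times $\tau<t_k$ with $z_\tau=z$ and $s_{\tau+1}=s$. The
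entries of $C$ add up to $N:=N_{t_k}(z)$.

Given $\theta_*$ and whatever came before, a visit to $z$ is followed by $s$
with probability $p(s)$. So the probability that $z$ is visited at least $n$
times, with the first $n$ successors equal to $y_1,\dots,y_n$, is at most
$\prod_ip(y_i)$. Summing over the sequences with count vector $c$ gives
$\Prob(C=c\mid\theta_*)\le M_c(p)$. In particular, $M_C(p)>0$ almost surely. If
$t_k\le T$, then $C$ is one of the $T^S$ vectors in $\{0,\dots,T-1\}^{\calS}$.
Therefore
\begin{equation}\label{eq:recip}
\E\Big[\frac{\one(t_k\le T)}{M_C(q)}\Big]
=\E\Big[\frac{\one(t_k\le T)}{M_C(p)}\Big]\le T^S,
\end{equation}
where the equality is \eqref{eq:swap}.

Next, let $\rho:=\sum_s\sqrt{p(s)q(s)}$. Writing
$|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$ and applying Cauchy--Schwarz gives
$4d_k(z)^2\le(2-2\rho)(2+2\rho)$. Thus
$\rho^2\le1-d_k(z)^2\le e^{-d_k(z)^2}$, and
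\[
\sqrt{M_C(p)M_C(q)}=M_C(\sqrt{pq})\le\rho^N\le e^{-Nd_k(z)^2/2}.
\]
By the AM--GM inequality,
$e^{Nd_k(z)^2/2}\le\frac12\big(1/M_C(p)+1/M_C(q)\big)$. The claim now follows
from \eqref{eq:recip}.
\end{proof}

\begin{lemma}\label{lem:second}
The second term of \eqref{eq:split} is at most
$H\,\E[K]+HS\sqrt{32AT\log(2AT)}$.
\end{lemma}

\begin{proof}
Write $v_t:=v(\cdot,\theta_{k(t)})$ and $\delta_t:=d_{k(t)}(z_t)$. Given $h_t$,
$\theta_{k(t)}$ and $a_t^2$, the action $a_t^1$ is drawn from a maximin strategy
of the matrix game in \eqref{eq:bellman} for $\theta_{k(t)}$ at $s_t$. Hence
\begin{align*}
\E\big[J(\theta_{k(t)})-r(z_t)\big]
&\le\E\Big[\sum_{s}\theta_{k(t)}(s|z_t)\,v_t(s)-v_t(s_t)\Big]\\
&\le\E\big[v_t(s_{t+1})-v_t(s_t)+H\delta_t\big].
\end{align*}
The second inequality holds because $s_{t+1}$ is drawn from
$\theta_*(\cdot|z_t)$ and $0\le v_t\le H$. Over each episode, the differences
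$v_t(s_{t+1})-v_t(s_t)$ telescope to at most $H$. So the second term of
\eqref{eq:split} is at most $H\,\E[K]+H\,\E\big[\sum_{t\le T}\delta_t\big]$.

Let $n_t:=N_t(z_t)+1$ and $W:=\max_{t\le T}n_t\delta_t^2$. No value occurs more
than $SA$ times among $n_1,\dots,n_T$, since each pair has at most one $n$th
visit. By \eqref{eq:sort},
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\delta_t\le\sum_{t=1}^T\sqrt{\frac{W}{n_t}}
\le\sum_{j=1}^T\sqrt{\frac{SAW}{j}}\le2\sqrt{SATW}.
\end{equation}
During episode $k$ we have $N_t(z_t)\le2N_{t_k}(z_t)$, and so
$n_t\delta_t^2\le 2N_{t_k}(z_t)d_k(z_t)^2+1$. We use Jensen's inequality, bound
the maximum by a sum, and apply Lemma~\ref{lem:close}:
\[
e^{\E[W]/4}
\le e^{1/4}\sum_{k=1}^{T}\sum_z
\E\Big[\one(t_k\le T)\,e^{N_{t_k}(z)d_k(z)^2/2}\Big]
\le e^{1/4}SA\,T^{S+1}\le(2AT)^{2S}.
\]
Thus $\E[\sqrt W]\le\sqrt{\E[W]}\le\sqrt{8S\log(2AT)}$. Taking expectations in
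\eqref{eq:sum} finishes the proof.
\end{proof}

The last ingredient is a bound on $K$ that holds on every trajectory.

\begin{lemma}\label{lem:episodes}
$K\le\sqrt{3SAT\log(2T)}$.
\end{lemma}

\begin{proof}
If $1\le k<K$ and $T_k\le T_{k-1}$, then episode $k$ was cut short, so
$N_{t_{k+1}}(z)+1\ge2(N_{t_k}(z)+1)$ for some $z$. The product
$\prod_z(N_t(z)+1)$ starts at $1$, never decreases, and is at most $T^{SA}$ for
$t\le T$. So there are at most $SA\log_2T$ such $k$. At every other step the
list $T_0,\dots,T_{K-1}$ strictly increases. Hence no value occurs in it more
than $m:=SA\log_2(2T)\ge1+SA\log_2T$ times. By \eqref{eq:sort},
\[
T\ge t_K=\sum_{k=0}^{K-1}T_k\ge\sum_{j=1}^K\frac jm\ge\frac{K^2}{2m}.
\]
The claim follows because $2/\log2<3$.
\end{proof}

Substituting Lemmas~\ref{lem:first}, \ref{lem:second} and~\ref{lem:episodes}
into \eqref{eq:split} gives
\[
R_T(\pi^2)\le 3H\sqrt{3SAT\log(2T)}+HS\sqrt{32AT\log(2AT)}.
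\]
Since $\sqrt{27}+\sqrt{32}<11$ and $\pi^2$ was arbitrary, Theorem~\ref{thm} is
proved. \qed

\begin{remark}
Assumption~\ref{ass} was used only to provide a solution of \eqref{eq:bellman}.
With a single action for the opponent, the same proof therefore gives
\eqref{eq:main} for the algorithm of \citet{ouyang} in weakly communicating MDPs
with bias span at most $H$.
\end{remark}

\section{CONCLUSIONS}

We proved that \pssg has Bayesian regret at most $11HS\sqrt{AT\log(2AT)}$
against an arbitrary opponent, which recovers the theorem of \citet{jjn} in
full. The statistical part of the proof reduces to the multinomial theorem and
the fact that a vector of transition counts takes at most $T^S$ values. The
combinatorial part reduces to sorting two lists.

The exponent in $T^S$ accounts for a factor $\sqrt S$ in the regret.
\citet{goo} remove the corresponding factor in finite-horizon MDPs. Our argument
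does not decide whether it can also be removed for \pssg.

\end{document}
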